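\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\NI}{\noindent}
\newcommand{\CC}{\centerline}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\F}{{\cal F}}
\newcommand{\T}{{\cal T}}

\begin{document}
\CC{\bf Normal Approximation and a Phase Transition}
\CC{\bf for Hermite Processes of Large Order}
\vsp
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\NI{\bf Abstract:} We describe the Hermite process $Z^{q,H}$ as $H\downarrow\frac12$, uniformly in its order $q$. For $q\geq2$, the random variable $Z_1^{q,H}$ is asymptotically standard normal if and only if
$$(2H-1)\,q\log q\to0.$$
If $H\to\frac12$ and $(2H-1)q\to\lambda\in[0,\infty]$, the process, divided by an explicit constant, converges to a Brownian motion with the independent random variance ${}_1F_1(\min(\lambda,\frac12);\frac12;N^2/2)$, where $N$ is standard normal. Both the constant and the limit have a phase transition at $\lambda=\frac12$. The same constant gives the exact order, for all $q$ and $H$, of the moments of order $p<2$ of the maximum of the process. We apply the results to confidence intervals for the linear multiplier in $dX_t=\theta(t)X_tdt+\epsilon\,dZ_t^{q,H}$.
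\vsp
\NI{\bf Keywords :} Hermite process, Wiener chaos of growing order, Mixed normal limit, Maximal inequality, Linear multiplier.
\vsp
\NI{\bf Mathematics Subject Classification 2020 :} Primary 60G18, 60F17, Secondary 62G15.

\section{Introduction}
Kernel methods for estimating the trend of a diffusion with small noise are developed in Kutoyants (1994), and their versions for fractional noise are surveyed in Prakasa Rao (2010). Prakasa Rao (2026) applied them to the equation
$$dX_t=\theta(t)X_tdt+\epsilon\,dZ_t^{q,H},\quad X_0=x_0,\quad 0\leq t\leq T,\leqno(1.1)$$
driven by a Hermite process of order $q$ and index $H\in(\frac12,1)$. For a kernel $G$, the centered and normalized error of the estimator is distributed in the limit as $\int G\,dZ^{q,H}$. Its variance is
$$\sigma_H^2=H(2H-1)\int\!\!\int G(u)G(v)|u-v|^{2H-2}dudv.$$
Neither this variance nor the rate of convergence involves $q$. The order is hidden in the shape of the limit law and in the unspecified constant of the maximal inequality used in that paper,
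$$K(p,q,H)=E\sup_{0\leq t\leq1}|Z_t^{q,H}|^p.$$

This suggests two questions. For which pairs $(q,H)$ can the limit law be replaced by the normal law with variance $\sigma_H^2$? How does $K(p,q,H)$ depend on $q$ and $H$? We will see that both questions, the second for $p<2$, are governed by one explicit quantity $b(q,H)$. It is the typical size of $Z^{q,H}_1$, and it can be much smaller than the standard deviation.

When the order is fixed, the Hermite process tends to a Brownian motion as $H\downarrow\frac12$. See Veillette and Taqqu (2013) and Bai and Taqqu (2017) for $q=2$, Bell and Nualart (2017) and Araya and Tudor (2019) for general $q$, and Slaoui and Tudor (2019) for Wiener integrals. The usual tools are cumulants and the fourth moment theorem of Nualart and Peccati (2005). For growing order, Larsson-Cohn (2002) found the asymptotic norms and the limit law of Hermite polynomials of a single Gaussian variable, and Moldavskaya (2026) studies the limits of iterated logarithm and tail constants. We know of no earlier limit theorem in which $q\to\infty$ and $H\to\frac12$ together. The method of moments cannot give the right answer in this setting. The fourth moment of $Z_1^{q,H}$ stays bounded only if $2H-1=O(\sqrt q\,3^{-q})$, whereas we prove asymptotic normality as soon as $2H-1=o(1/(q\log q))$.

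We use instead ideas from the theory of multiplicative chaos. The underlying Gaussian field is decomposed by scales as in Bacry and Muzy (2003). The moment of order $1+\eta$ in Lemma 3.5 is estimated in the spirit of Kahane and Peyri\`ere (1976). Martingales in the scale parameter were used by Lacoin (2022) to prove that complex multiplicative chaos converges, in one of its phases, to a white noise with random intensity. Junnila et al. (2020) obtain a white noise limit for imaginary chaos near its critical point.

Section 2 sets up the decomposition and Section 3 contains the estimates. The main results are stated in Section 4 and proved in Section 5. In Section 6 we return to (1.1).

\section{Hermite Processes}
Throughout the paper, $q\geq1$, $H\in(\frac12,1)$ and
$$\delta=2H-1,\qquad \alpha=\frac{1-\delta}{q},\qquad \lambda=\frac{\delta}{\alpha}=\frac{(2H-1)q}{2-2H}.\leqno(2.1)$$
We write $N$ for a standard normal variable and $B$ for a standard Brownian motion independent of $N$. The Hermite polynomials $h_n$ are normalized by $Eh_n(N)^2=1$. The symbol $\Rightarrow$ denotes convergence in law, which for processes is in $C[0,1]$.
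\vsp
\NI{\bf Definition 2.1:} The {\it Hermite process} $Z=Z^{q,H}$ is the continuous version of the multiple Wiener integral
$$Z_t=\Big(\frac{H\delta}{q!\,{\rm Beta}(\frac{1-\alpha}2,\alpha)^q}\Big)^{1/2}\int_{R^q}\int_0^t\prod_{j=1}^q(s-y_j)_+^{-\frac{1+\alpha}2}ds\;dW_{y_1}\dots dW_{y_q}.$$

It is $H$-self-similar, has stationary increments, and has the covariance of a standard fractional Brownian motion (cf. Tudor (2013)). For a bounded function $f$ with compact support, $Z(f)=\int f\,dZ$ is the Wiener integral of Maejima and Tudor (2007). We identify an interval with its indicator. The following result is known; see Araya and Tudor (2019).
\vsp
\NI{\bf Theorem 2.1:} If $q$ is fixed and $H\downarrow\frac12$, then $Z^{q,H}\Rightarrow B$.
\vsp
\NI{\bf Decomposition by scales:} Let ${\cal W}$ be a white noise on $R^2$, and let $\F_\tau$ be generated by its restriction to $R\times(-\infty,\tau]$. Take a continuous version of
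$$Y_\tau(s)=\sqrt{\alpha(1+\alpha)}\int_{\sigma\leq\tau}e^{(1+\alpha)\sigma/2}\,1\{s\leq y\leq s+e^{-\sigma}\}\,{\cal W}(dy,d\sigma).$$
With $r=|s-s'|$, the covariance of $Y_\tau(s)$ and $Y_\tau(s')$ is
$$k_\tau(r)=\alpha(1+\alpha)\int_{-\infty}^\tau e^{\alpha\sigma}(1-e^\sigma r)_+d\sigma=
\begin{cases}e^{\alpha\tau}(1+\alpha-\alpha e^\tau r),& r\leq e^{-\tau},\\ r^{-\alpha},& r\geq e^{-\tau}.\end{cases}\leqno(2.2)$$
Put $v_\tau=k_\tau(0)=(1+\alpha)e^{\alpha\tau}$ and $\xi_\tau(s)=Y_\tau(s)/\sqrt{v_\tau}$. For $0<\rho\leq1$, let
$$\T_\rho f(x)=Ef(\sqrt\rho\,x+\sqrt{1-\rho}\,N).$$
The construction gives the following properties.

\begin{description}
\item{(P1)} For $\sigma\leq\tau$, $E[f(\xi_\tau(s))|\F_\sigma]=\T_\rho f(\xi_\sigma(s))$ with $\rho=e^{-\alpha(\tau-\sigma)}$.
\item{(P2)} Given $\F_\sigma$, the restrictions of $(\xi_\tau)_{\tau\in R}$ to two sets at distance at least $e^{-\sigma}$ are independent.
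\item{(P3)} For every $s$, the process $\xi_0(s+r)-\xi_0(s)$, $0\leq r\leq1$, is a Brownian motion with variance parameter $2\alpha/(1+\alpha)\leq2/q$.
\end{description}

\NI{\bf Theorem 2.2:} For bounded $f$ with compact support,
$$M_\tau(f)=\sqrt{H\delta}\;v_\tau^{q/2}\int f(s)h_q(\xi_\tau(s))ds\leqno(2.3)$$
is a continuous martingale in $\tau$, bounded in $L^2$. The family $\{M_\infty(f)\}$ has the same law as $\{Z(f)\}$.
\vsp
\NI{\bf Proof:} The argument is standard. The martingale property follows from (P1), and $EM_\tau(f)^2=H\delta\int\!\int f(s)f(s')k_\tau(|s-s'|)^qdsds'$ is bounded since $q\alpha<1$.

Let $Y=\lim Y_\tau$. This is a generalized Gaussian process with covariance $r^{-\alpha}$. Let $Y^{(a)}(s)$ be its average over $[s,s+a]$. The covariances of $Y^{(a)}$ with itself and with $Y_\tau$ are bounded by a multiple of $r^{-\alpha}$, and they tend to $r^{-\alpha}$ for $r>0$ as $a\to0$ and $\tau\to\infty$. By dominated convergence, $M_\infty(f)$ is the $L^2$ limit of the integrated Wick powers $\sqrt{H\delta/q!}\int f(s):\!Y^{(a)}(s)^q\!:ds$. In the same way, $Z(f)$ is the corresponding limit for the generalized process ${\rm Beta}(\frac{1-\alpha}2,\alpha)^{-1/2}\int(s-y)_+^{-(1+\alpha)/2}dW_y$, whose covariance is also $r^{-\alpha}$. Hence the laws agree.
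\vsp
From now on we take $Z(f)=M_\infty(f)$. For $\tau\geq0$ and $0\leq s\leq1$, the covariance of $Y_\tau(s)$ and $\xi_0(0)$ is $k_0(s)/\sqrt{1+\alpha}\geq(1+\alpha)^{-1/2}$. Therefore $E[Z_1|\xi_0(0)]$ is a multiple of $h_q(\xi_0(0))$, with coefficient at least $\sqrt{H\delta/e}$. Jensen's inequality gives
$$\|Z_1\|_p\geq\sqrt{\delta/6}\;\|h_q(N)\|_p,\qquad p\geq1.\leqno(2.4)$$
Theorem 2.1 of Larsson-Cohn (2002) states that, as $q\to\infty$, with positive constants $c_p$,
$$\|h_q(N)\|_p\sim c_p\,q^{-1/4}\ \ (p<2),\qquad \|h_q(N)\|_p\sim c_p\,q^{-1/4}(p-1)^{q/2}\ \ (p>2).\leqno(2.5)$$

\section{Preliminaries}
The letter $C$ denotes positive constants which do not depend on $q$ or $H$. We write $E_0$ for the conditional expectation given $\F_0$. Let
$$g(\mu)=e^{-\mu}I_0(\mu)=\frac1\pi\int_0^\pi e^{-\mu(1-\cos\omega)}d\omega,\qquad\mu\geq0,$$
where $I_0$ is the modified Bessel function. The function $g$ decreases, $g(0)=1$, and $g(\mu)\sim(2\pi\mu)^{-1/2}$ at infinity. In particular it is comparable to $(1+\mu)^{-1/2}$. Define $b=b(q,H)>0$ by
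$$b^2=\int_0^1\lambda u^{\lambda-1}g(qu)du=\int_0^\infty\delta e^{-\delta\tau}g(qe^{-\alpha\tau})d\tau.\leqno(3.1)$$
Then $C^{-1}q^{-1/2}\leq g(q)\leq b^2\leq1$. For $0\leq\ell\leq\frac12$, let $F_\ell$ be the Kummer function
$$F_\ell(x)={}_1F_1\Big(\ell;\frac12;\frac{x^2}2\Big)=\sum_{j\geq0}\frac{(\ell)_j}{(1/2)_j\,j!}\Big(\frac{x^2}2\Big)^j,\leqno(3.2)$$
where $(\ell)_j=\ell(\ell+1)\cdots(\ell+j-1)$. For $\frac12<\ell\leq\infty$, put $F_\ell=F_{1/2}$. Thus
$$1=F_0(x)\leq F_\ell(x)\leq F_{1/2}(x)=e^{x^2/2}.$$
Finally, let $\Psi(x)=(1+|x|)e^{x^2/2}$. The first lemma is classical.
\vsp
\NI{\bf Lemma 3.1.} For all $n$ and $x$, $h_n(x)^2\leq C(n+1)^{-1/2}\Psi(x)$. Moreover, locally uniformly in $x$,
$$\sqrt n\,\big(h_n(x)^2+h_{n-1}(x)^2\big)\to\sqrt{2/\pi}\,e^{x^2/2}.$$

\NI{\bf Proof:} Let $n\geq1$ and $y=h_n^2+h_{n-1}^2-xh_nh_{n-1}/\sqrt n$. From $h_n'=\sqrt n\,h_{n-1}$ and $h_{n-1}'=xh_{n-1}-\sqrt n\,h_n$ we get $y'=xy-h_nh_{n-1}/\sqrt n$. For $|x|\leq\sqrt n$ it follows that
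$$\Big|\frac{y}{h_n^2+h_{n-1}^2}-1\Big|\leq\frac{|x|}{2\sqrt n},\qquad |(\log y)'-x|\leq\frac1{\sqrt n}.$$
Since $h_n(0)^2=\pi^{-1}\int_0^\pi\cos^n\omega\,d\omega$, we have $y(0)\sim\sqrt{2/(\pi n)}$. This proves the limit, and also the bound for $|x|\leq\sqrt n$. For $|x|>\sqrt n$, the bound follows from the inequality $h_n(x)^2\leq e^{x^2/2}$ (Indritz (1961)).
\vsp
Let $J$ be a binomial variable with parameters $n$ and $\rho$. The addition formula for Hermite polynomials reads
$$h_n(\sqrt\rho\,x+\sqrt{1-\rho}\,y)=\sum_{j=0}^nP(J=j)^{1/2}h_j(x)h_{n-j}(y).\leqno(3.3)$$
It shows that
$$Q_n(\rho,x):=\T_\rho(h_n^2)(x)=E\,h_J(x)^2.\leqno(3.4)$$
The Poisson analogue is $\Pi(\mu,x)=e^{-\mu}\sum_jh_j(x)^2\mu^j/j!$. The formula for $h_n(0)^2$ gives $\Pi(\mu,0)=g(\mu)$.
\vsp
\NI{\bf Lemma 3.2.} The following hold, the limits being locally uniform in $x$.

(a) $E(J+1)^{-1/2}\leq Cg((n+1)\rho)$ and $Q_n(\rho,x)\leq Cg((n+1)\rho)\Psi(x)$.

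(b) If $n\to\infty$ and $n\rho\to\mu<\infty$, then $Q_n(\rho,x)\to\Pi(\mu,x)$.

(c) If $n\rho(1-\rho)\to\infty$, then $Q_n(\rho,x)/g(n\rho)\to e^{x^2/2}$.
\vsp
\NI{\bf Proof:} We have $E(J+1)^{-1}\leq\min\{1,((n+1)\rho)^{-1}\}$. With Lemma 3.1 this gives (a). Part (b) holds because $J$ converges to the Poisson law in total variation and $h_j(x)^2\leq e^{x^2/2}$.

For (c), put $a_j=\sqrt{j+1}\,h_j(x)^2$. By Lemma 3.1, this sequence is bounded and $a_j+a_{j+1}\to\sqrt{2/\pi}\,e^{x^2/2}$, locally uniformly in $x$. The variable $\sqrt{n\rho/(J+1)}$ tends to one in probability and is bounded in $L^2$. Hence $\sqrt{n\rho}\,Q_n(\rho,x)=Ea_J+o(1)$. By unimodality, the total variation distance between $J$ and $J+1$ is $\max_jP(J=j)$, which tends to zero. Therefore
$$Ea_J=\tfrac12E(a_J+a_{J+1})+o(1)\to(2\pi)^{-1/2}e^{x^2/2}.$$

\NI{\bf Lemma 3.3.} For $0<\ell<\frac12$,
$$\int_0^\infty\ell\mu^{\ell-1}\Pi(\mu,x)d\mu=A(\ell)F_\ell(x),\qquad A(\ell)=\frac{\Gamma(1+\ell)\Gamma(\frac12-\ell)}{2^\ell\sqrt\pi\,\Gamma(1-\ell)}.$$

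\NI{\bf Proof:} Call the integral $F(x)$. Lemma 3.2 gives $\Pi(\mu,x)\leq Cg(\mu)\Psi(x)$, so $F$ is bounded by a multiple of $\Psi$. Binomial thinning of a Poisson variable and (3.4) give $\T_\rho\Pi(\mu,\cdot)=\Pi(\rho\mu,\cdot)$. Hence $\T_\rho F=\rho^{-\ell}F$.

For $0<\rho<1$, the growth bound allows differentiation under the Gaussian integral. So $\T_\rho F$ is smooth and satisfies $-2\rho\,\partial_\rho\T_\rho F=(\partial_x^2-x\partial_x)\T_\rho F$. It follows that $F''-xF'=2\ell F$. The even solutions of this equation are the multiples of $F_\ell$. Finally,
$$F(0)=\int_0^\infty\ell\mu^{\ell-1}g(\mu)d\mu=\frac{\Gamma(1+\ell)}\pi\int_0^\pi(1-\cos\omega)^{-\ell}d\omega=A(\ell).$$

The next lemma concerns the function which will appear as a conditional variance. For $0<r\leq1$, put
$$w(r)=(r^{-\alpha}+\alpha r)^q,\qquad\rho(r)=\frac{1+\alpha}{r^{-\alpha}+\alpha r}\leq1,$$
and let
$$V(x)=2H\delta\int_0^1w(r)Q_q(\rho(r),x)dr.$$
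Since $q\alpha=1-\delta<1$, we have
$$r^{\delta-1}\leq w(r)\leq(1+2r)r^{\delta-1},\qquad r^\alpha\leq\rho(r)\leq(1+\alpha)r^\alpha.\leqno(3.5)$$
Since $g(qr^\alpha)\leq C(qr)^{-1/2}$, we also have
$$\delta\int_0^1r^\delta g(qr^\alpha)dr\leq C\delta b^2.\leqno(3.6)$$

\NI{\bf Lemma 3.4.} Suppose that $q\to\infty$, $\delta\to0$ and $\lambda\to\ell\in[0,\infty]$. Then $V(x)/b^2\to F_\ell(x)$ locally uniformly in $x$. Furthermore, with $A(0)=1$,
$$b^2\sim\begin{cases}A(\ell)\,q^{-\lambda},&\ell<\frac12,\\[2pt] (2\pi q)^{-1/2}\int_{1/q}^1\lambda u^{\lambda-3/2}du,&\ell\geq\frac12.\end{cases}\leqno(3.7)$$

\NI{\bf Proof:} Let $x$ range over a compact set. Use (3.5), (3.6) and Lemma 3.2(a), and substitute $u=r^\alpha$. This gives
$$V(x)=2H\int_0^1\lambda u^{\lambda-1}Q_q(\rho_u,x)du+O(\delta b^2),\qquad u\leq\rho_u\leq(1+\alpha)u.\leqno(3.8)$$

{\it Case $\ell<\frac12$.} After multiplication by $q^\lambda$, the integrals in (3.8) and (3.1) become
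$$\int_0^q\lambda\mu^{\lambda-1}Q_q(\rho_{\mu/q},x)d\mu\qquad\mbox{and}\qquad\int_0^q\lambda\mu^{\lambda-1}g(\mu)d\mu.$$
If $\ell>0$, these tend to $A(\ell)F_\ell(x)$ and $A(\ell)$, by Lemmas 3.2(a), 3.2(b) and 3.3 and dominated convergence. If $\ell=0$, both equal $1+O(\lambda)$. Indeed, $Q_q(\rho_{\mu/q},x)$ and $g(\mu)$ are $1+O(\mu)$ for $\mu\leq1$ and $O(\mu^{-1/2})$ for $\mu\geq1$.

{\it Case $\ell\geq\frac12$.} Consider the probability measure $\nu(du)=b^{-2}\lambda u^{\lambda-1}g(qu)du$ on $(0,1)$. We claim that $\nu[L/q,1-L/q]\to1$ for every $L\geq2$. For $q\geq2L$,
$$\nu(1-L/q,1)\leq b^{-2}g(q/2)\{1-(1-L/q)^\lambda\}\leq CL\lambda/q\to0,$$
because $\lambda/q=\delta/(1-\delta)$. At the other end,
$$\nu(0,L/q)=\int_0^L(\mu/L)^{\lambda-1}g(\mu)d\mu\Big/\int_0^q(\mu/L)^{\lambda-1}g(\mu)d\mu.$$
The integrand decreases with $\lambda$ on $(0,L)$ and increases with $\lambda$ on $(L,q)$, so this ratio decreases with $\lambda$. For every $\ell'\in(0,\frac12)$, its upper limit is therefore at most
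$$\int_0^L\mu^{\ell'-1}g(\mu)d\mu\Big/\int_0^\infty\mu^{\ell'-1}g(\mu)d\mu.$$
The denominator diverges as $\ell'\uparrow\frac12$, and the claim follows.

The ratio $Q_q(\rho_u,x)/g(qu)$ is bounded on $(0,1)$. On $[L/q,1-L/q]$ we have $q\rho_u(1-\rho_u)\geq(L-1)/2$. By Lemma 3.2(c), the ratio is uniformly close to $e^{x^2/2}$ on this interval when $L$ and $q$ are large. Integrating it against $\nu$ and using (3.8), we get $V(x)/b^2\to e^{x^2/2}$. The same reasoning, applied to the bounded function $1\{qu\geq1\}(2\pi qu)^{-1/2}/g(qu)$, gives (3.7).
\vsp
We come to the main estimate. It shows that, after conditioning on $\F_0$, a moment of order slightly above two is controlled by $b$ uniformly in $q$ and $H$. For an interval $I$, let $R_I=\sup_{s\in I}|\xi_0(s)|$.
\vsp
\NI{\bf Lemma 3.5.} For every $\beta>1$, there exist $\eta\in(0,\frac12)$ and $C$, depending only on $\beta$, such that for all $q$, $H$ and all intervals $I$ of length $|I|\leq1$,
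$$E_0|Z(I)|^{2+2\eta}+E_0|Z(I)-M_0(I)|^{2+2\eta}\leq C\,b^{2+2\eta}\,e^{\beta R_I^2/2}\,|I|^{1+\eta/2}.$$

\NI{\bf Proof:} {\it Step 1: choice of $\eta$.} Take $\eta>0$ so small that $1+2\eta\leq\beta(1-2\eta e^5)$, and put $a=1+2\eta$. Then $\Psi(x)^{1+\eta}\leq Ce^{ax^2/2}$. The image of $e^{ax^2/2}$ under $\T_\rho$ is
$$(1-a(1-\rho))^{-1/2}\exp\Big\{\frac{a\rho x^2}{2(1-a(1-\rho))}\Big\}.$$
For $\rho\geq e^{-5}$ we have $1-a(1-\rho)\geq\rho(1-2\eta e^5)$. Hence
$$\T_\rho(\Psi^{1+\eta})(x)\leq Ce^{\beta x^2/2},\qquad e^{-5}\leq\rho\leq1.\leqno(3.9)$$

{\it Step 2: a single scale.} Fix $\tau\geq0$. Write $\chi(s)=h_{q-1}(\xi_\tau(s))^2$, $D_\tau=\int_I\chi(s)ds$ and $g_\tau=g(qe^{-\alpha\tau})$. We will prove that
$$E_0D_\tau^{1+\eta}\leq Cg_\tau^{1+\eta}e^{\beta R_I^2/2}|I|^{1+\eta/2}.\leqno(3.10)$$
By (P1), Lemma 3.2(a) and the monotonicity of $g$,
$$E[\chi(s)|\F_\sigma]\leq Cg_\tau\Psi(\xi_{\sigma\wedge\tau}(s)),\qquad\sigma\geq0.\leqno(3.11)$$
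For $s\in I$, divide $I$ into the sets
$$\Delta_j=\{s'\in I:e^{-j}<|s'-s|\leq e^{1-j}\},\quad1\leq j\leq5q,$$
and the remaining set $\Delta_*=\{s'\in I:|s'-s|\leq e^{-5q}\}$. The map $x\mapsto x^\eta$ is subadditive, so
$$D_\tau^{1+\eta}\leq\int_I\chi(s)\Big\{\sum_{j=1}^{5q}\Big(\int_{\Delta_j}\chi\Big)^\eta+\Big(\int_{\Delta_*}\chi\Big)^\eta\Big\}ds.\leqno(3.12)$$
By (P2), $\chi(s)$ and $\int_{\Delta_j}\chi$ are independent given $\F_j$. Jensen's inequality and (3.11) yield
$$E\Big[\chi(s)\Big(\int_{\Delta_j}\chi\Big)^\eta\Big|\F_j\Big]\leq Cg_\tau^{1+\eta}\,\Psi(\xi_{j\wedge\tau}(s))\Big(\int_{\Delta_j}\Psi(\xi_{j\wedge\tau}(s'))ds'\Big)^\eta.$$
Apply $E_0$, and then the inequalities of H\"older and Minkowski. Since $\alpha j\leq5$, we may use (3.9) and obtain
$$E_0\Big[\chi(s)\Big(\int_{\Delta_j}\chi\Big)^\eta\Big]\leq Cg_\tau^{1+\eta}e^{\beta R_I^2/2}|\Delta_j|^\eta.$$

On $\Delta_*$ a crude bound is enough. Given $\F_0$, the variable $\chi(s)$ is the square of a polynomial of degree less than $q$ in a Gaussian variable. Hypercontractivity (Janson (1997), Theorem 5.10) gives $E_0\chi^2\leq9^q(E_0\chi)^2$. Thus
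$$E_0\chi^{1+\eta}\leq(E_0\chi)^{1-\eta}(E_0\chi^2)^\eta\leq9^{q\eta}(E_0\chi)^{1+\eta}.$$
Using H\"older's and Minkowski's inequalities again, with (3.11) for $\sigma=0$, we get
$$E_0\Big[\chi(s)\Big(\int_{\Delta_*}\chi\Big)^\eta\Big]\leq Cg_\tau^{1+\eta}e^{\beta R_I^2/2}(9^q|\Delta_*|)^\eta.$$
Now $|\Delta_j|\leq(2e^{1-j}|I|)^{1/2}$ and $|\Delta_*|\leq(2e^{-5q}|I|)^{1/2}$. Since $9<e^{5/2}$, substitution in (3.12) proves (3.10).

{\it Step 3: summing over the scales.} By It\^o's formula, the differential in $\tau$ of $v_\tau^{q/2}h_q(\xi_\tau(s))$ is $\sqrt q\,v_\tau^{(q-1)/2}h_{q-1}(\xi_\tau(s))\,dY_\tau(s)$. By (2.2),
$$d\langle Y(s),Y(s')\rangle_\tau=\alpha v_\tau(1-e^\tau|s-s'|)_+d\tau.$$
It follows that
\begin{align*}
\frac{d}{d\tau}\langle M(I)\rangle_\tau&=H\delta\,q\alpha\,v_\tau^q\int_I\!\int_Ih_{q-1}(\xi_\tau(s))h_{q-1}(\xi_\tau(s'))(1-e^\tau|s-s'|)_+dsds'\\
&\leq\delta\,v_\tau^q\,e^{-\tau}D_\tau\leq e\,\delta e^{-\delta\tau}D_\tau.
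\end{align*}
The Burkholder--Davis--Gundy inequality and Minkowski's inequality now give
$$E_0|Z(I)-M_0(I)|^{2+2\eta}\leq C\Big(\int_0^\infty\delta e^{-\delta\tau}(E_0D_\tau^{1+\eta})^{1/(1+\eta)}d\tau\Big)^{1+\eta}.$$
By (3.10) and (3.1), this is the required bound for $Z(I)-M_0(I)$. Finally, Lemma 3.1 and $q^{-1/2}\leq Cb^2$ imply
$$M_0(I)^2\leq C\delta b^2\Psi(R_I)|I|^2,\leqno(3.13)$$
which gives the bound for $Z(I)$.
\vsp
\NI{\bf Lemma 3.6.} For $0<p<2$, there exist $\gamma>0$ and $C_p$, depending only on $p$, such that $E\|Z\|_{(\gamma)}^p\leq C_pb^p$. Here $\|\cdot\|_{(\gamma)}$ is the H\"older seminorm of order $\gamma$ on $[0,1]$. In particular, the family of all processes $Z^{q,H}/b(q,H)$ is tight in $C[0,1]$.
\vsp
\NI{\bf Proof:} Choose $\beta>1$ with $p\beta<2$, take $\eta$ from Lemma 3.5, and let $\gamma<\eta/(4+4\eta)$. Put $R=R_{[0,1]}$. Kolmogorov's criterion, applied to the conditional law given $\F_0$, shows that
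$$E_0\|Z\|_{(\gamma)}^{2+2\eta}\leq Cb^{2+2\eta}e^{\beta R^2/2}.$$
Hence $E_0\|Z\|^p_{(\gamma)}\leq Cb^pe^{p\beta R^2/4}$. The Gaussian process $\xi_0$ has variance one, and $ER\leq C$ by (P3). Borell's inequality gives $P(R>C+y)\leq e^{-y^2/2}$ for $y>0$. Since $p\beta/4<\frac12$, the expectation of $e^{p\beta R^2/4}$ is bounded uniformly in $q$ and $H$.

\section{Main Results}
Recall that $\lambda=(2H-1)q/(2-2H)$, and that $b(q,H)$ and $F_\lambda$ are defined by (3.1) and (3.2). Let $d_P$ denote the Prokhorov distance between laws.
\vsp
\NI{\bf Theorem 4.1:} In the space $C[0,1]$,
$$\lim_{H\downarrow1/2}\ \sup_{q\geq1}\ d_P\Big(\frac{Z^{q,H}}{b(q,H)},\ \sqrt{F_\lambda(N)}\,B\Big)=0.$$
In particular, suppose that $q\to\infty$, $H\to\frac12$ and $(2H-1)q\to\ell\in[0,\infty]$.

(i) If $\ell<\frac12$, then
$$q^{\lambda/2}Z^{q,H}\Rightarrow\Big\{\frac{\Gamma(1+\ell)\Gamma(\frac12-\ell)}{2^\ell\sqrt\pi\,\Gamma(1-\ell)}\ {}_1F_1\Big(\ell;\frac12;\frac{N^2}2\Big)\Big\}^{1/2}B.$$

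(ii) If $\ell=\frac12$, then
$$(2\pi q)^{1/4}\Big(\frac{2\lambda-1}{1-q^{1/2-\lambda}}\Big)^{1/2}Z^{q,H}\Rightarrow e^{N^2/4}B,$$
where the fraction is read as $2/\log q$ when $\lambda=\frac12$.

(iii) If $\ell>\frac12$, then
$$(2\pi q)^{1/4}Z^{q,H}\Rightarrow\Big(1-\frac1{2\ell}\Big)^{-1/2}e^{N^2/4}B.$$

The next theorem gives two different thresholds, one for the usual normal approximation and one for normality after a change of scale.
\vsp
\NI{\bf Theorem 4.2:} Let $(q,H)$ run through any sequence with $q\geq2$ and $\frac12<H<1$.

(a) If $q\to\infty$ and $(2H-1)q\log q\to a\in[0,\infty]$, then $Z^{q,H}\Rightarrow e^{-a/2}B$.

(b) $Z_1^{q,H}\Rightarrow N$ if and only if $(2H-1)q\log q\to0$. In that case $Z^{q,H}\Rightarrow B$.

(c) Suppose that $H\to\frac12$. Then $Z_1^{q,H}$, multiplied by suitable constants, converges in law to $N$ if and only if $(2H-1)q\to0$.
\vsp
\NI{\bf Theorem 4.3:} Let $0<p<2$. There is a constant $C_p$, depending only on $p$, such that for all $q\geq1$, $H\in(\frac12,1)$ and $T>0$,
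$$C_p^{-1}\,b(q,H)^p\,T^{pH}\leq E|Z_T^{q,H}|^p\leq E\sup_{0\leq t\leq T}|Z_t^{q,H}|^p\leq C_p\,b(q,H)^p\,T^{pH}.\leqno(4.1)$$
Moreover,
$$\lim_{H\downarrow1/2}\ \sup_{q\geq1}\Big|\frac{K(p,q,H)}{b(q,H)^p}-E[F_\lambda(N)^{p/2}]\;E\sup_{0\leq t\leq1}|B_t|^p\Big|=0.\leqno(4.2)$$

\NI{\bf Remark 4.1:} Take $2H-1=q^{-2}$ and let $q\to\infty$. Then $Z^{q,H}\Rightarrow B$, while $E|Z_1^{q,H}|^p\to\infty$ for every $p>2$ by (2.4) and (2.5). So (4.1) fails for every $p>2$. It also fails for $p=2$, since $E(Z_1^{q,H})^2=1$ and $b$ can be arbitrarily small. The case $p=4$ of (2.4) and (2.5) gives the statement on fourth moments made in the Introduction.

\section{Proofs of Theorems}
We use the following bound of Chen and Shao (2004, Theorem 2.6). Let $\zeta_1,\dots,\zeta_m$ be centered and $1$-dependent, let their sum $S$ have variance $\sigma^2>0$, and let $2<p\leq3$. Then, with an absolute constant $C$,
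$$\sup_x|P(S\leq x)-P(\sigma N\leq x)|\leq C\sigma^{-p}\sum_{j=1}^mE|\zeta_j|^p.\leqno(5.1)$$

\NI{\bf Proof of Theorem 4.1 :} The law of $\sqrt{F_\ell(N)}B$ depends continuously on $\ell\in[0,\infty]$. It is therefore enough to prove that $Z/b\Rightarrow\sqrt{F_\ell(N)}B$ along every sequence for which $\delta\to0$, $\lambda\to\ell$, and $q$ is either constant or tends to infinity. If $q$ is constant, then $\ell=0$ and $b\to1$, and Theorem 2.1 applies. We assume from now on that $q\to\infty$.

Tightness holds by Lemma 3.6. By the Cram\'er--Wold device, it remains to prove that
$$Z(f)/b\Rightarrow\|f\|_2\sqrt{F_\ell(N)}\,B_1\leqno(5.2)$$
for every nonzero step function $f$ which vanishes outside $[0,1]$ and jumps only at dyadic rationals. Constants below may depend on $f$.

{\it Step 1: blocks.} Let $m$ be a power of two which tends to infinity so slowly that $m\delta\to0$ and $m/\sqrt q\to0$. Put $f_m(s)=f(s/m)$. For large $m$, this function has a constant value $f_{m,j}$ on each interval $I_j=(j-1,j)$. By self-similarity, $Z(f)$ has the law of $m^{-H}Z(f_m)$, and $m^{-H}\sim m^{-1/2}$. Write
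$$\frac{Z(f_m)}{b\sqrt m}=\frac{M_0(f_m)}{b\sqrt m}+S,\qquad S=\sum_{j=1}^m\zeta_j,\qquad\zeta_j=f_{m,j}\,\frac{Z(I_j)-M_0(I_j)}{b\sqrt m}.$$
Take $N=\xi_0(0)$. By (P3),
$$E\sup_{0\leq s\leq m}|\xi_0(s)-N|\leq Cm/\sqrt q\to0.\leqno(5.3)$$
Hence the event $\Omega_R=\{\sup_{[0,m]}|\xi_0|\leq R\}\in\F_0$ has probability close to one along the whole sequence when $R$ is large. On $\Omega_R$, (3.13) gives
$$|M_0(f_m)|/(b\sqrt m)\leq C_R\sqrt{m\delta}\to0.$$
So it suffices to find the limit law of $S$. Given $\F_0$, the $\zeta_j$ are centered, and they are $1$-dependent by (P2). Lemma 3.5 with $\beta=2$ shows that, on $\Omega_R$,
$$\sum_{j=1}^mE_0|\zeta_j|^{2+2\eta}\leq C_Rm^{-\eta}\to0.\leqno(5.4)$$

{\it Step 2: the conditional variance.} The field $Y_\tau-Y_0$ is independent of $\F_0$ and has covariance $k_\tau-k_0$. By (3.3), the conditional covariance of $v_\tau^{q/2}h_q(\xi_\tau(s))$ and $v_\tau^{q/2}h_q(\xi_\tau(s'))$ is
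$$\sum_{j=0}^{q-1}\binom qjv_0^j\,(k_\tau(r)-k_0(r))^{q-j}\,h_j(\xi_0(s))h_j(\xi_0(s')),\qquad r=|s-s'|.$$
The difference $k_\tau(r)-k_0(r)$ vanishes for $r\geq1$. For $0<r<1$, it increases to $r^{-\alpha}+\alpha r-v_0$ as $\tau\to\infty$. Let $J_r$ be binomial with parameters $q$ and $\rho(r)$, and put $\phi_j(s)=f_m(s)h_j(\xi_0(s))$. Letting $\tau\to\infty$, we obtain
$$E_0S^2=\frac{2H\delta}{mb^2}\int_0^1w(r)\sum_{j=0}^{q-1}P(J_r=j)\int\phi_j(s)\phi_j(s+r)ds\;dr.\leqno(5.5)$$
The inner integral equals $\int\phi_j^2-\frac12\int(\phi_j(s+r)-\phi_j(s))^2ds$. On $[-R,R]$, Lemma 3.1 gives, for $j\leq q$,
$$|h_j|\leq C_R(j+1)^{-1/4},\qquad|h_j'|=\sqrt j\,|h_{j-1}|\leq C_R\sqrt q\,(j+1)^{-1/4}.$$
By (P3), $qE(\xi_0(s+r)-\xi_0(s))^2\leq2r$. The set of $s$ for which $[s,s+r]$ contains a jump of $f_m$ has measure at most $Cr$. Consequently
$$E\Big[1_{\Omega_R}\int(\phi_j(s+r)-\phi_j(s))^2ds\Big]\leq C_R\,m\,r\,(j+1)^{-1/2}.$$
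By (3.5), Lemma 3.2(a) and (3.6), the total contribution of these terms to (5.5) has expectation on $\Omega_R$ at most
$$C_R\,b^{-2}\,\delta\int_0^1r^\delta g(qr^\alpha)dr\leq C_R\delta.$$
We may thus replace the inner integral in (5.5) by $\int\phi_j^2$. We may then add the term $j=q$. Indeed $w(r)P(J_r=q)=(1+\alpha)^q\leq e$, so on $\Omega_R$ this term is at most $C_R\delta q^{-1/2}b^{-2}\leq C_R\delta$. By (3.4) and the definition of $V$, we arrive at
$$E_0S^2=\frac1m\int_0^mf_m(s)^2\,\frac{V(\xi_0(s))}{b^2}ds+o_P(1).$$
Lemma 3.4 and (5.3) now show that
$$E_0S^2-\|f\|_2^2F_\ell(N)\to0\quad\mbox{in probability}.\leqno(5.6)$$

{\it Step 3: conclusion.} Apply (5.1) with $p=2+2\eta$ to the conditional law given $\F_0$. Use (5.4), (5.6) and the bound $F_\ell\geq1$. With $\Phi$ the standard normal distribution function, we get
$$P(S\leq x|\F_0)-\Phi\Big(\frac{x}{\|f\|_2\sqrt{F_\ell(N)}}\Big)\to0\quad\mbox{in probability}.$$
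Taking expectations proves (5.2). Statements (i)--(iii) follow on inserting (3.7).
\vsp
\NI{\bf Proof of Theorem 4.2 :} (a) Suppose first that $a<\infty$. Then $\delta\to0$, $\lambda\to0$ and $\lambda\log q\to a$. By (3.7), $b^2\to e^{-a}$, and Theorem 4.1 applies with $F_0=1$. Suppose next that $a=\infty$. Splitting the first integral in (3.1) at $u=q^{-1/2}$ and using $\lambda\geq q\delta$, we get
$$b^2\leq q^{-\lambda/2}+g(\sqrt q)\to0.$$
Lemma 3.6, which holds for all $H$, then gives $Z\Rightarrow0$.

(b) We may pass to subsequences along which $q$ is constant or tends to infinity, and $\delta q\log q\to a\in[0,\infty]$. If $a=0$, then $Z\Rightarrow B$ by Theorem 2.1 or by (a). If $a>0$ and $q\to\infty$, then (a) excludes the limit $N$.

In the remaining case, $q\geq2$ is constant and $\delta\to\delta_*>0$. All moments of $Z_1$ are then bounded, by hypercontractivity. If $Z_1\Rightarrow N$, they would converge to those of $N$. By (2.4), this would give $\sqrt{\delta_*/6}\,\|h_q(N)\|_p\leq\|N\|_p$ for all $p\geq1$. This is impossible, because the two sides grow like $p^{q/2}$ and $p^{1/2}$.

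(c) If $\delta q\to0$, then $Z_1/b\Rightarrow N$ by Theorem 4.1. Otherwise $\lambda\to\ell>0$ along a subsequence, and there $Z_1/b\Rightarrow\sqrt{F_\ell(N)}B_1$. Since $E(N^2/2)^j=(1/2)_j$, formula (3.2) gives
$$EF_\ell(N)=\sum_{j\geq0}\frac{(\min(\ell,\frac12))_j}{j!}=\infty.$$
The limit has infinite variance, so it is not normal. By the convergence of types theorem, no other norming produces the limit $N$.
\vsp
\NI{\bf Proof of Theorem 4.3 :} By self-similarity we may take $T=1$. The upper bound in (4.1) is contained in Lemma 3.6. Applied with an exponent in $(p,2)$, that lemma shows that the variables $\sup_{t\leq1}|Z_t/b|^p$ are uniformly integrable. The function $\ell\mapsto EF_\ell(N)^{p/2}$ is continuous on $[0,\infty]$, since $F_\ell(N)^{p/2}\leq e^{pN^2/4}$. Hence (4.2) follows from Theorem 4.1 by passing to subsequences.

We prove the lower bound first for $p=1$. The argument just given shows that
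$$b^{-1}E|Z_1|-E\sqrt{F_\lambda(N)}\;E|B_1|\to0$$
as $H\downarrow\frac12$, uniformly in $q$. Since $F_\lambda\geq1$, there is $\delta_1>0$ such that $E|Z_1|\geq b/2$ whenever $\delta\leq\delta_1$.

Let $\delta>\delta_1$. Then $E|Z_1|\geq C^{-1}q^{-1/4}$ by (2.4) and (2.5). If $\lambda\geq1$, the monotonicity of $g$ gives $b^2\leq\int_0^1g(qu)du\leq Cq^{-1/2}$. If $\lambda<1$, then $q<1/\delta_1$, and again $b^2\leq1\leq Cq^{-1/2}$. Thus $E|Z_1|\geq b/C$ in all cases.

This gives the lower bound for $1\leq p<2$. For $p<1$, choose $\kappa\in(0,1)$ with $1=\kappa/p+2(1-\kappa)/3$. H\"older's inequality gives $\|Z_1\|_1\leq\|Z_1\|_p^\kappa\|Z_1\|_{3/2}^{1-\kappa}$, and the upper bound for the exponent $\frac32$ finishes the proof.

\section{Confidence Intervals for the Multiplier $\theta(.)$}
Let $X$ solve (1.1), let $x_s=x_0\exp(\int_0^s\theta(u)du)$, and fix $t\in(0,T)$. We make the following assumptions, for some integers $k\geq0$ and $d\geq1$.
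\vsp
\NI{$(A_1)$} The $k$-th derivative of $\theta(.)$ exists and is Lipschitz on $[0,T]$.
\vsp
\NI{$(A_2)$} The functions $G_0=G,G_1,\dots,G_d$ have bounded variation and vanish outside $[-\frac12,\frac12]$. They are orthogonal in $L^2$ and have equal $L^2$ norms. Further, $\int G_0(u)du=1$, and $\int u^jG_i(u)du=0$ for all other pairs $(i,j)$ with $0\leq i\leq d$ and $0\leq j\leq k$.
\vsp
Given $G$, suitable functions $G_1,\dots,G_d$ can be obtained by orthogonalizing polynomials on $[-\frac12,\frac12]$. For a bandwidth $\varphi$, define
$$U_i=\frac1\varphi\int_0^TG_i\Big(\frac{s-t}\varphi\Big)dX_s,\qquad\hat s^2=\frac1d\sum_{i=1}^dU_i^2.$$
The estimator of Prakasa Rao (2026) is given by $\hat\theta_tX_t=U_0$. Put
$${\cal E}=U_0-\theta(t)X_t=(\hat\theta_t-\theta(t))X_t.$$

\NI{\bf Theorem 6.1:} Suppose that $(A_1)$ and $(A_2)$ hold. Let $\epsilon\to0$, $\varphi\to0$ and $H\to\frac12$, and let $q\geq1$ vary in any way such that $\varphi^{k+2-H}=o(\epsilon\,b(q,H))$.

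(a) The distance $d_P$ between ${\cal E}/(\epsilon\varphi^{H-1}\sigma_Hb(q,H))$ and $\sqrt{F_\lambda(N)}B_1$ tends to zero.

(b) If $(2H-1)q\log q\to a\in[0,\infty]$, then for every $z>0$,
$$P(|{\cal E}|\leq z\,\epsilon\varphi^{H-1}\sigma_H)\to P(|N|\leq ze^{a/2}).$$

(c) The ratio ${\cal E}/\hat s$ converges in law to Student's distribution with $d$ degrees of freedom.
\vsp
\NI{\bf Proof:} By Gronwall's lemma and Theorem 4.3,
$$\sup_{s\leq T}|X_s-x_s|\leq\epsilon\,e^{T\|\theta\|_\infty}\sup_{s\leq T}|Z_s|=O_P(\epsilon b).$$
The function $\theta(s)x_s$ has a Lipschitz $k$-th derivative. Taylor's formula and $(A_2)$ give
$$U_i-1\{i=0\}\theta(t)X_t=\frac\epsilon\varphi\int_0^TG_i\Big(\frac{s-t}\varphi\Big)dZ_s+O(\varphi^{k+1})+O_P(\epsilon b).$$
Both remainders are $o_P(\epsilon\varphi^{H-1}b)$. By self-similarity and stationarity of the increments, the leading terms have, for small $\varphi$, the joint law of
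$$\epsilon\varphi^{H-1}\int_0^1G_i(u-\tfrac12)dZ_u,\qquad0\leq i\leq d.$$
Integration by parts shows that these integrals are continuous linear functionals of $Z\in C[0,1]$. Along any subsequence with $\lambda\to\ell$, Theorem 4.1 therefore yields
$$\frac{({\cal E},U_1,\dots,U_d)}{\epsilon\varphi^{H-1}b}\Rightarrow\|G\|_2\sqrt{F_\ell(N)}\,(N_0,\dots,N_d),$$
where $N,N_0,\dots,N_d$ are independent standard normal variables. The random factor cancels in ${\cal E}/\hat s$, which proves (c).

The covariance function of $Z$ converges uniformly on $[0,1]^2$ to that of $B$. Hence $\sigma_H\to\|G\|_2$, and (a) follows. Under the hypothesis of (b), we have $b\to e^{-a/2}$ as in Section 5, and $\lambda\to0$ if $a<\infty$. So (b) follows from (a).
\vsp
Suppose that $x_0\neq0$, so that $X_t\to x_t\neq0$ in probability. By (b), the interval $\hat\theta_t\pm z\epsilon\varphi^{H-1}\sigma_H/|X_t|$, with $z$ a normal quantile, has its nominal level in the limit exactly when $(2H-1)q\log q\to0$. Otherwise it is too wide. By (c), the interval $\hat\theta_t\pm z\hat s/|X_t|$, with $z$ a Student quantile, has its nominal level on both sides of the phase transition. The order enters this second interval only through the condition on the bandwidth, which holds whenever $\varphi^{k+2-H}=o(\epsilon q^{-1/4})$.
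\vsp
\NI{\bf References :}
\begin{description}
\item Araya, H. and Tudor, C.A. (2019) Behavior of the Hermite sheet with respect to the Hurst index, {\it Stoch. Process. Appl.}, {\bf 129}, 2582-2605.

\item Bacry, E. and Muzy, J.F. (2003) Log-infinitely divisible multifractal processes, {\it Comm. Math. Phys.}, {\bf 236}, 449-475.

\item Bai, S. and Taqqu, M.S. (2017) Behavior of the generalized Rosenblatt process at extreme critical exponent values, {\it Ann. Probab.}, {\bf 45}, 1278-1324.

\item Bell, D. and Nualart, D. (2017) Noncentral limit theorem for the generalized Hermite process, {\it Electron. Commun. Probab.}, {\bf 22}, paper no. 66.

\item Chen, L.H.Y. and Shao, Q.M. (2004) Normal approximation under local dependence, {\it Ann. Probab.}, {\bf 32}, 1985-2028.

\item Indritz, J. (1961) An inequality for Hermite polynomials, {\it Proc. Amer. Math. Soc.}, {\bf 12}, 981-983.

\item Janson, S. (1997) {\it Gaussian Hilbert Spaces}, Cambridge University Press, Cambridge.

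\item Junnila, J., Saksman, E. and Webb, C. (2020) Imaginary multiplicative chaos: moments, regularity and connections to the Ising model, {\it Ann. Appl. Probab.}, {\bf 30}, 2099-2164.

\item Kahane, J.-P. and Peyri\`ere, J. (1976) Sur certaines martingales de Benoit Mandelbrot, {\it Adv. Math.}, {\bf 22}, 131-145.

\item Kutoyants, Y.A. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.

\item Lacoin, H. (2022) Convergence in law for complex Gaussian multiplicative chaos in phase III, {\it Ann. Probab.}, {\bf 50}, 950-983.

\item Larsson-Cohn, L. (2002) $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos, {\it Ark. Mat.}, {\bf 40}, 133-144.

\item Maejima, M. and Tudor, C.A. (2007) Wiener integrals with respect to the Hermite process and a non-central limit theorem, {\it Stoch. Anal. Appl.}, {\bf 25}, 1043-1056.

\item Moldavskaya, E. (2026) From Hermite chaos to an attractive log-gas: explicit high-rank limits of iterated-logarithm and tail constants, arXiv:2610.27261.

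\item Nualart, D. and Peccati, G. (2005) Central limit theorems for sequences of multiple stochastic integrals, {\it Ann. Probab.}, {\bf 33}, 177-193.

\item Prakasa Rao, B.L.S. (2010) {\it Statistical Inference for Fractional Diffusion Processes}, Wiley, London.

\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223.

\item Slaoui, M. and Tudor, C.A. (2019) Behavior with respect to the Hurst index of the Wiener Hermite integrals and application to SPDEs, arXiv:1907.05633.

\item Tudor, C.A. (2013) {\it Analysis of Variations for Self-similar Processes}, Springer, Cham.

\item Veillette, M.S. and Taqqu, M.S. (2013) Properties and numerical evaluation of the Rosenblatt distribution, {\it Bernoulli}, {\bf 19}, 982-1005.
\end{description}
\end{document}
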